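\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\css}{$k$-{\sf CSS}$_p$}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Lower Bounds for $\ell_p$ Low-Rank Approximation\\
from Columns and Their Sparse Combinations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every matrix has $k$ columns whose span is within a factor $k+1$ of its best
rank-$k$ approximation in the entrywise $\ell_p$ norm. We ask how much is
gained when each of the $k$ spanning vectors may combine $s$ columns, and
answer this, up to logarithmic factors, for every fixed $p\in[1,\infty]$ and
all $3\le s\le k$. For $p=1$ and $p=\infty$ the worst-case ratio is
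$k^{3/4}/s^{1/4}$. For $p\le2$ it is the product of $k^{|1/p-1/2|}$ and
$(k/s)^{1/4}$, but for $2<p<\infty$ it is their sum. In particular, for fixed
finite $p>4$, three columns per vector give the same worst-case ratio, up to a
constant, as all the columns. The upper bounds are existential. We also show
that for $1\le p\le2$, any rule that selects exactly $k$ columns, and whose
output changes by $O(1)$ columns when one input column changes, has ratio
$\Omega(k^{1/p}/\sqrt{\log k})$.
\end{abstract}

\section{Introduction}

In $\ell_p$ low-rank approximation we are given a matrix $A$ and seek a
rank-$k$ matrix that is close to it in the entrywise $\ell_p$ norm. When
$p\ne2$ the SVD is not available, and a standard substitute is to build the
approximation from the columns of $A$. Chierichetti, Gollapudi, Kumar,
Lattanzi, Panigrahy and Woodruff~\cite{CGK} proved that some $k$ columns always
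give a $(k+1)$-approximation, and that this is tight for $p=\infty$. They ended
by asking whether one can do better with spanning vectors that are not columns
of the input.

The smallest such relaxation keeps the rank equal to $k$ and lets each spanning
vector be a linear combination of at most $s$ columns. This already escapes the
tight examples of~\cite{CGK,DWZ}: they have $k+1$ columns, and every hyperplane
of $\R^{k+1}$ has a basis of $2$-sparse vectors. A lower bound must now exclude
a continuum of subspaces, whose sparse bases can be arbitrarily
ill-conditioned. An upper bound cannot use oversampling, on which the known
improvements of~\cite{CGK} to $k^{|1/p-1/2|}$ rely~\cite{MW,WY}.

\subsection{Our Contributions}

Let $\alpha_p(k,s)$ be the best ratio that $k$ combinations of $s$ columns can
guarantee for all real matrices, and put
\[
\Lambda=\Big(\frac{k}{s\log(2k/s)}\Big)^{1/4}.
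\]
Our first result is a lower bound that holds regardless of running time.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that for all $1\le s\le k$,
\[
\alpha_p(k,s)\ \ge\ c\cdot
\begin{cases}
k^{1/p-1/2}\,\Lambda, & 1\le p\le2,\\
k^{1/2-1/p}+\sqrt{\min(p,k)}\;\Lambda, & 2<p\le\infty.
\end{cases}
\]
The term $k^{1/2-1/p}$ remains a lower bound with no sparsity constraint.
\end{theorem}

Next we show that the bound is tight, up to logarithmic factors, for every
fixed $p$ once $s\ge3$.

\begin{theorem}\label{thm:upper}
For all $3\le s\le k$, with $C$ absolute and $C_p$ depending only on $p$,
\[
\alpha_p(k,s)\ \le\
\begin{cases}
C\,k^{1/p-1/2}\,\Lambda, & 1\le p\le2,\\
C_p\big(k^{1/2-1/p}+(k/s)^{1/4}\log^{3/4}k\big), & 2<p<\infty,\\
C\,k^{3/4}s^{-1/4}\log(2k/s), & p=\infty.
\end{cases}
\]
\end{theorem}

Our interest is in $p\ne2$, where there are three different behaviors. For
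$p=\infty$ the exponent of $k$ drops from $1$ at $s=1$ to $3/4$ at $s=3$, and
it reaches $1/2$ only at $s=k^{1-o(1)}$. For $p<2$ the bounds agree up to a
constant, and sparsity has a cost for all $s=o(k)$. For fixed $4<p<\infty$
sparsity is free: the ratio is $\Theta_p(k^{1/2-1/p})$ for every $s\ge3$.

Finally we return to $s=1$. For $p<2$ the published upper and lower bounds have
different exponents. We show that the upper exponent $1/p$ is the limit for
stable selection. Call a randomized rule that outputs $k$ column indices
\emph{$\sigma$-stable} if, on any two matrices that differ in one column, its
outputs can be coupled so that their symmetric difference has expected size at
most $\sigma$.

\begin{theorem}\label{thm:stable}
Let $1\le p\le2$ and $\sigma\ge1$. If a $\sigma$-stable rule gives an
$\alpha$-approximation with probability at least $2/3$ on every input, then
$\alpha\ge c\,k^{1/p}/\sqrt{\sigma\log(2k)}$ for an absolute constant $c>0$.
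\end{theorem}

Thus for $p=1$ an $O(1)$-stable rule can improve the factor $k+1$ by at most
$O(\sqrt{\log k})$.

\subsection{Related Work}

Dan et al.~\cite{DWZ} sharpened $k+1$ to $(k+1)^{\max(1/p,1-1/p)}$ and proved a
lower bound of $(k+1)^{1-1/p}$ for infinitely many $k$. With
$\tilde O(k\log m)$ of the $m$ columns, the ratio $\tilde O(k^{|1/p-1/2|})$ is
attainable~\cite{MW,WY}. Lower bounds of $k^{1/2-o(1)}$ are known against
$\mathrm{poly}(k)$ columns for $p=1$~\cite{SWZ} and $p=\infty$~\cite{WY}. These
apply to our model, and Theorem~\ref{thm:lower} raises their exponent to $3/4$
when $s=k^{o(1)}$. For $p=2$ the model is the sparse linear auto-encoder of
Magdon-Ismail and Boutsidis~\cite{MB}. They treat $s>k$, and their lower bound
counts the columns used by all $k$ vectors together.

Small-ball estimates for inverses of Gaussian matrices, combined with nets,
underlie lower bounds on the Banach--Mazur distance to the cube~\cite{Sz,Fr}.
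We use an estimate of the same kind, but replace the net by the dimension of a
space of polynomials, through the classical Christoffel function bound. Our
notion of stability is a worst-case form of that in~\cite{VY}; see~\cite{WZ}
for recourse in low-rank approximation. Ruling out stable algorithms by
resampling part of a random input is familiar from the overlap gap
method~\cite{Ga}. Other borrowed ideas are credited where they are used.

\section{Background}

For a matrix $M$, we write $M_j$ for its $j$th column, $M_S$ for the columns
indexed by $S$, $|M|_p$ for the entrywise norm, $\|M\|$ for the spectral norm,
and $M^+$ for the pseudoinverse. Logarithms are natural unless marked. The
constants $c,C$ and those hidden in $\lesssim$ are absolute, except in
Section~\ref{sec:large}, where they may depend on $p$.

For $A\in\R^{n\times m}$, let $\opt_{k,p}(A)$ be the least $\ell_p$ error of a
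rank-$k$ approximation. We say that $Z\in\R^{m\times k}$ \emph{gives an
$\alpha$-approximation} if $|A-AZY|_p\le\alpha\,\opt_{k,p}(A)$ for some $Y$. We
call $Z$ \emph{$s$-sparse} if each of its columns has at most $s$ nonzero
entries. Then $\alpha_p(k,s)$ is the infimum of all $\alpha$ such that every
$A$ has an $s$-sparse $Z$ giving an $\alpha$-approximation. The case $s=1$ is
column subset selection, \css. Since $1\le\alpha_p(k,s)\le k+1$, we assume
throughout that $k$ is large.

Write an optimal solution as $A=UV+\Delta$. We may assume that
$V\in\R^{k\times m}$ has rank $k$. If $VZ$ is invertible, then $R=Z(VZ)^{-1}$
is a right inverse of $V$ that depends only on the span of $Z$, and
\begin{equation}\label{eq:basic}
A-ARV=\Delta-\Delta RV .
\end{equation}
Call a right inverse \emph{admissible} if it is a limit of such matrices with
$Z$ $s$-sparse. To prove $\alpha_p(k,s)\le\alpha$, it is enough to find for all
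$V$ and $\Delta\neq0$ an admissible $R$ with
$|\Delta-\Delta RV|_p\le\alpha|\Delta|_p$.

We will use two selection results.

\begin{fact}[\cite{CNW}]\label{fact:cnw}
If $\|M\|\le1$ and $|M|_2^2\le r$, where $r\ge1$, there is a nonnegative
diagonal matrix $D$ with $O(r)$ nonzero entries such that
$\|M^TDM-M^TM\|\le1/4$.
\end{fact}

\begin{fact}[Restricted invertibility~\cite{SS,Yo}]\label{fact:ri}
Let $\sum_j\mu_j\phi_j\phi_j^T=I_k$, where $\mu$ is a probability vector, and
let $0<\delta<1$. Some $\lfloor(1-\delta)k\rfloor$ of the vectors $\phi_j$ form
a matrix whose least singular value is at least $\delta\sqrt k/2$.
\end{fact}

\section{A lower bound for $s$-sparse combinations}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. We first build matrices on
which a good approximation forces a small right inverse of a Gaussian matrix.
We then show that no sparse $Z$ provides one.

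\subsection{The hard matrices}

The next lemma is a converse to~\eqref{eq:basic}.

\begin{lemma}\label{lem:limit}
Given $k,p,\Delta$ and $\alpha\ge1$, there is $\varepsilon>0$ with the
following property. Let $V\in\R^{k\times m}$ have all $k$ singular values at
least $1$, and let $A=\binom{V}{\varepsilon\Delta}$. If $Z$ gives an
$\alpha$-approximation of $A$, then $VZ$ is invertible and $R=Z(VZ)^{-1}$
satisfies $|\Delta RV|_p\le3\alpha|\Delta|_p$.
\end{lemma}

\begin{proof}
We have $\opt_{k,p}(A)\le\varepsilon|\Delta|_p$. So $X=ZY$ and $E=VX-V$ satisfy
$|E|_p\le\alpha\varepsilon|\Delta|_p$ and
$|\Delta X|_p\le(\alpha+1)|\Delta|_p$. For small $\varepsilon$ the singular
values of $V+E=VZY$ are at least $1/2$. Hence $VZ$ is invertible and
$X=R(V+E)$. Therefore $\Delta RV=\Delta X-\Delta X(V+E)^+E$, and the last term
tends to zero with $\varepsilon$, uniformly in $V,Z,Y$.
\end{proof}

Let $m=C_0k$ for a large integer constant $C_0$, and let $V\in\R^{k\times m}$
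have independent standard Gaussian entries. Call $V$ \emph{regular} if
\begin{itemize}
\item[(i)] $\|V\|\le C\sqrt k$;
\item[(ii)] $|V^Tx|_1\ge cm|x|_2$ for all $x$;
\item[(iii)] any $\lceil ck\rceil$ columns of $V$ have least singular value at
least $\sqrt k/2$.
\end{itemize}
By standard Gaussian concentration and net arguments (see~\cite{Ve}), $V$ is
regular with probability at least $0.99$. By (ii), the singular values of a
regular $V$ are at least $1$. Put $\gamma_p=k^{1/p-1/2}$ for $p\le2$ and
$\gamma_p=\sqrt{\min(p,k)}$ for $p>2$.

\begin{lemma}\label{lem:cost}
Given $p$ and $\alpha\ge1$, there are $\Delta$ and $\varepsilon$ such that for
every regular $V$ the following holds. If $Z$ gives an $\alpha$-approximation
of $A(V)=\binom{V}{\varepsilon\Delta}$, then $VZ$ is invertible and
$\alpha\gtrsim\gamma_p\max\big(1,|Z(VZ)^{-1}|_2\big)$.
\end{lemma}

\begin{proof}
Let $R$ be any right inverse of $V$, and let $\rho$ be the sum of the Euclidean
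norms of its rows. By (i), $k=\tr(VR)\lesssim\sqrt k\,\rho$. Write $R=R'+R''$,
where $R'$ keeps the $\lceil ck\rceil$ longest rows. Each other row has norm at
most $\rho/(ck)$, so $|R''|_2\lesssim\rho/\sqrt k$. Since $VR'=I-VR''$,
properties (i) and (iii) give $|R'|_2\lesssim1+|R''|_2$. Thus
$\rho\gtrsim\sqrt k\max(1,|R|_2)$. Applying (ii) to each row of $R$,
\begin{equation}\label{eq:spread}
|RV|_1\gtrsim k^{3/2}\max(1,|R|_2).
\end{equation}

{\bf Case $p\le2$.} Take $\Delta=I_m$. By H\"older's inequality,
$|\Delta RV|_p/|\Delta|_p\ge m^{1/p-2}|RV|_1$.

{\bf Case $p>2$.} Let the rows of $\Delta$ be all $2^m$ sign vectors. The norm
$x\mapsto2^{-m/p}|\Delta x|_p$ is invariant under permutations and sign changes
of the coordinates. By convexity it is at least $|x|_1/m$ times the $L_p$ norm
of a sum of $m$ random signs, and the latter is $\gtrsim\sqrt{m\min(p,m)}$.
Averaging over the columns of $RV$ gives
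$|\Delta RV|_p/|\Delta|_p\gtrsim\gamma_p\,m^{-3/2}|RV|_1$.

In both cases the claim follows from~\eqref{eq:spread} and
Lemma~\ref{lem:limit}.
\end{proof}

\subsection{Every sparse right inverse is large}

We start with one square matrix.

\begin{lemma}\label{lem:block}
Let $M\in\R^{k\times k}$, and let $I$ be a set of $t$ row indices such that the
rows outside $I$ are linearly independent. Let $G\in\R^{t\times t}$ contain the
projections of the rows in $I$ onto the orthogonal complement of the other
rows, in a fixed orthonormal basis. If $M$ is invertible, then
\[
|(M^{-1})_I|_2^{-2t^2}\le t^{-t^2}\det(G)^{2t}.
\]
If the rows in $I$ are independent standard Gaussian vectors and the others are
fixed, then $\E\det(G)^{2t}\le(3t)^{t^2}$.
\end{lemma}

\begin{proof}
The columns of $(M^{-1})_I$ lie in that complement, where they form $G^{-1}$.
By the AM--GM inequality, $|G^{-1}|_2^2\ge t|\det G|^{-2/t}$, which is the
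first claim. In the Gaussian case $G$ is standard Gaussian. Each of its rows
$x$ has $\E|x|_2^{2t}=t(t+2)\cdots(3t-2)\le(3t)^t$, and Hadamard's inequality
gives the second claim.
\end{proof}

For a family $\mathcal Z\subseteq\R^{m\times k}$, let $d_t(\mathcal Z)$ be the
dimension of the span of the polynomials $V\mapsto\det(VZ)^t$,
$Z\in\mathcal Z$. This number takes the place of $|\mathcal Z|$ in a union
bound.

\begin{lemma}\label{lem:family}
Suppose that $1\le t\le k$ and $d_t(\mathcal Z)\le e^{t^2}$. With probability
at least $0.9$, every $Z\in\mathcal Z$ with $VZ$ invertible satisfies
$|Z(VZ)^{-1}|_2^2\gtrsim k/t$.
\end{lemma}

\begin{proof}
Fix a set $I$ of $t$ rows of $V$ and condition on the other rows. The
polynomials $\det(VZ)^t$, as functions of the rows in $I$, span a space
$\mathcal F$ of dimension at most $e^{t^2}$. Let $\psi_1,\psi_2,\dots$ be a
basis of $\mathcal F$ that is orthonormal for the Gaussian measure, and put
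$\Psi=\sum_i\psi_i^2$. Then $\E\Psi\le e^{t^2}$. By Cauchy--Schwarz,
$F^2\le\Psi\cdot\E F^2$ at every point, for all $F\in\mathcal F$.

Let $Z\in\mathcal Z$ have $VZ$ invertible, and let $O$ be an orthonormal basis
of its span. Then $R=Z(VZ)^{-1}=O(VO)^{-1}$. Apply Lemma~\ref{lem:block} to
$M=VO$. With the other rows fixed, $\det(G)^t$ is a constant multiple of
$\det(VZ)^t$, so it belongs to $\mathcal F$. Hence
\[
|R_I|_2^{-2t^2}\le t^{-t^2}\det(G)^{2t}\le3^{t^2}\Psi .
\]
The right side does not depend on $Z$. So $\Xi_I=\sup_Z|R_I|_2^{-2}$ satisfies
$\E\,\Xi_I\le3e$, by Jensen's inequality.

Now take $b=\lfloor k/t\rfloor$ disjoint sets $I$. With probability at least
$0.9$ we have $\sum_I\Xi_I\le30eb$. In that event every $Z$ has
$|R|_2^2\ge\sum_I1/\Xi_I\ge b/(30e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal Z$ be the family of $s$-sparse matrices. Expand $\det(VZ)^t$ in
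monomials in the entries of $Z$; the coefficients are polynomials in $V$. Each
monomial has degree $t$ in each column of $Z$, and it vanishes on $\mathcal Z$
if it involves more than $s$ entries of some column. So for $t\le k$,
\[
d_t(\mathcal Z)\le\Big[\binom ms\binom{t+s}{s}\Big]^k
\le\exp\big(Cks\log(2k/s)\big).
\]
Take $t=\lceil\sqrt{Cks\log(2k/s)}\,\rceil$. If $t\le k$, choose a regular $V$
that satisfies the conclusion of Lemma~\ref{lem:family}. If $t>k$, then
$\Lambda\lesssim1$ and we choose any regular $V$. In both cases
Lemma~\ref{lem:cost} gives $\alpha_p(k,s)\gtrsim\gamma_p\Lambda$.

For the term $k^{1/2-1/p}$ we use a badly complemented subspace in the style of
Sobczyk~\cite{So}. Let $d$ be the power of two with $d/2\le k<d$, and let $H$
be the symmetric Sylvester--Hadamard matrix of order $d$. Its eigenvalues
$\pm\sqrt d$ each have multiplicity $d/2$. Let the rows of $V_0$ be an
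orthonormal basis of the negative eigenspace. Put
$V=\mathrm{diag}(V_0,I_{k-d/2})$ and $\Delta=[H,0]$.

For any right inverse $R$, the matrix $I-RV$ is a projection onto $\ker V$,
which is the positive eigenspace padded with zeros. Hence $\Delta(I-RV)$ is
$\sqrt d$ times the first $d$ rows of $I-RV$, and the diagonal entries in these
rows sum to $d/2$. So $|\Delta-\Delta RV|_p\ge d^{1/2+1/p}/2$, while
$|\Delta|_p=d^{2/p}$. By Lemma~\ref{lem:limit}, any $Z$, sparse or not, has
$8\alpha\ge d^{1/2-1/p}$.
\end{proof}

Sparsity entered only through $d_t$. If instead $\mathcal Z$ is the image of a
polynomial map of degree $d$ in $N$ real parameters, then
$d_t(\mathcal Z)\le(dk^2+1)^N$. So every such family in $\R^{C_0k\times k}$ has
worst-case ratio $\gtrsim\gamma_p\,(k^2/(N\log(2dk)))^{1/4}$.

\section{An $\Omega(k^{1/p}/\sqrt{\sigma\log k})$ lower bound for stable \css}

For a stable rule, only few outputs remain likely once all but a small block of
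columns is known. This lets us use Lemma~\ref{lem:block} with a much smaller
$t$.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $t=\lceil C\sigma\log(2k)\rceil$ with $C$ large, and let $b=2C_0t$. If
$b>m$, the claimed bound is $O(\gamma_p)$ and follows from
Lemma~\ref{lem:cost}. So assume $b\le m$.

Let $V$ be Gaussian, let $J\subseteq[m]$ be an independent uniform set of size
$b$, and obtain $V'$ by resampling the columns in $J$. Let $S$ and $S'$ be the
outputs on $A(V)$ and $A(V')$. Composing $b$ couplings, we arrange that
$\E|S\triangle S'|\le\sigma b$. Given $(V,V',J)$, the law of $S$ depends only
on $V$ and that of $S'$ only on $V'$. Therefore $J$ is independent of $(V,S)$,
and given $(V',J,S')$ the columns $V_J$ are independent standard Gaussian
vectors.

Condition on $(V',J,S')$. Consider the $k$-sets $T$ with
$|T\triangle S'|\le10\sigma b$ and $|T\cap J|\ge t$. There are at most
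$(m+1)^{10\sigma b}\le e^{t^2}$ of them. Let $w(T)$ be the sum of the squared
norms of the rows of $V_T^{-1}$ indexed by $T\cap J$. Lemma~\ref{lem:block},
applied to the transpose of $V_T$, and Markov's inequality give
$\Pr[w(T)<1/(3e^2)]\le e^{-2t^2}$. So with probability at least $1-e^{-t^2}$,
all these sets have $w(T)\ge1/(3e^2)$.

Each of the following three events has probability at least $0.9$. First,
$|S\triangle S'|\le10\sigma b$, by Markov's inequality. Second,
$|S\cap J|\ge t$, since this hypergeometric variable has mean $2t$ and variance
at most $2t$. Third, $w(S)\le10(b/m)|V_S^{-1}|_2^2$, by Markov's inequality
over $J$.

With positive probability all of this holds, $V$ is regular, and $S$ gives an
$\alpha$-approximation. Then $|V_S^{-1}|_2^2\gtrsim k/t$, and
Lemma~\ref{lem:cost} gives $\alpha\gtrsim k^{1/p}/\sqrt t$.
\end{proof}

\section{An $\tilde O(k^{3/4}/s^{1/4})$-approximation for $p=\infty$}

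From now on $3\le s\le k$. All three upper bounds choose mostly single columns,
together with some dense combinations. We first show how to make such a choice
sparse.

\subsection{From circuits to sparse bases}

A \emph{circuit} has the unit vectors of $\R^m$ as inputs. Each gate computes a
linear combination of at most $s-1$ inputs or earlier gates. A combination of
$N$ available vectors thus costs at most $1+3N/s$ gates. The next lemma adapts
the usual encoding of a circuit by a sparse linear system (cf.~\cite{Va}).

\begin{lemma}\label{lem:circuit}
Let $VZ$ be invertible. Suppose that at least $k/2$ columns of $Z$ are unit
vectors and that a circuit with at most $k/2$ gates computes the others. Then
$Z(VZ)^{-1}$ is admissible.
\end{lemma}

\begin{proof}
Assign to each gate $a$ its own unit column $e_{i(a)}$ of $Z$. Let $x_a$ be the
value of node $a$. Put $\hat x_a=x_a$ for an input and
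$\hat x_a=e_{i(a)}/\varepsilon$ for a gate. For each gate
$x_a=\sum_bc_bx_b$, replace the column $e_{i(a)}$ by
$\hat x_a-\sum_bc_b\hat x_b$. Replace each computed column $x_a$ by
$\hat x_a$. The new matrix is $s$-sparse.

Let $d_a=\hat x_a-x_a$, which is zero for inputs. The column of gate $a$ equals
$d_a-\sum_bc_bd_b$, so the gate columns span the same space as the $d_a$. Hence
the new matrix has the same span as the matrix obtained from $Z$ by changing
each $e_{i(a)}$ to $e_{i(a)}-\varepsilon x_a$. Let $\varepsilon\to0$.
\end{proof}

\subsection{A right inverse with small coefficients}

The proof in~\cite{CGK} takes $k$ columns of maximum volume. We take $k+t$, as
in~\cite{MO}, and then remove $t$ dimensions by linear constraints of small
support.

\begin{lemma}\label{lem:coef}
Every $V\in\R^{k\times m}$ of rank $k$ has an admissible right inverse $R$ with
$|RV_j|_1\lesssim k^{3/4}s^{-1/4}\log(2k/s)$ for all $j$.
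\end{lemma}

\begin{proof}
Let $t=\lfloor c\sqrt{ks}\rfloor$ with $c$ small. Choose a list $Q$ of $k+t$
columns, repetitions allowed, that maximizes $\det(V_QV_Q^T)$. Let $O$ and $N$
be orthonormal bases of the row space and the kernel of $V_Q$. Put $X=V_Q^+V$,
so that $N^TX=0$.

\emph{Step 1: the columns and minors of $X$ are small.} Appending $V_j$ to the
list multiplies the determinant by $1+|X_j|_2^2$. Then deleting a column of
least leverage multiplies it by at least $(t+1)/(k+t+1)$. By maximality,
$|X_j|_2^2\le k/t$.

Given a square submatrix $X_{I,J}$, let $B$ be the identity with the columns in
$I$ replaced by $X_J$. Then $V_QB$ is another list of columns of $V$, so the
rows of $O^TB$ span a volume of at most $1$. The same holds for $N^TB$, which
is $N^T$ with some columns set to zero. Hence $|\det X_{I,J}|=|\det B|\le1$.

\emph{Step 2: a small ellipsoid contains all $X_j$.} We argue as in the
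comparison of determinant and factorization bounds in~\cite{MNT}. For a
probability vector $\pi$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the
eigenvalues of $\Sigma_\pi=\sum_j\pi_jX_jX_j^T$. By Cauchy--Binet and Step~1,
their $i$th elementary symmetric function is at most $\binom{2k}{i}/i!$. So
$\lambda_i\le2e^2k/i^2$. Also $\tr\Sigma_\pi\le k/t$, and the rank is at most
$k$. Splitting the sum at $i=t$,
\[
\tr\Sigma_\pi^{1/2}\le\sqrt k+\sum_{t<i\le k}\frac{e\sqrt{2k}}{i}
\lesssim\sqrt k\,\log(2k/t).
\]
Choose $\pi$ to maximize $L=\tr\Sigma_\pi^{1/2}$, and let
$G=\Sigma_\pi^{1/2}$. Then $G$ is invertible on the span of the $X_j$.
Otherwise, moving mass $\varepsilon$ to a suitable $X_j$ would gain
$\Omega(\sqrt\varepsilon)$ and lose only $O(\varepsilon)$. The first-order
optimality condition is $X_j^TG^{-1}X_j\le L$ for all $j$.

Define $M=(I+(L/t)G^{-1})^{-1/2}$ on that span, and $M=0$ on its orthogonal
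complement. Then $\|M\|\le1$, $|M|_2^2\le(t/L)\tr G=t$, and $N^TM=0$. Moreover
$X_j=My_j$ with $|y_j|_2^2\le(k+L^2)/t$.

\emph{Step 3: the constraints.} Apply Fact~\ref{fact:cnw} to $[N,M]/\sqrt2$. We
get a diagonal $D$ with support $T$ of size $O(t)$ such that
$\|N^TDN-I\|\le1/2$ and $\|N^TDM\|\le1/2$. Set
\[
R=\big(I-N(N^TDN)^{-1}N^TD\big)V_Q^+ .
\]
This is a right inverse of $V_Q$, and $|RV_j|_2\le2|y_j|_2$. Therefore
$|RV_j|_1\lesssim k\log(2k/t)/\sqrt t$.

The range of $R$ is $\ker(N^TD)$. It is spanned by the unit vectors outside $T$
and by $|T|-t$ vectors supported on $T$. The latter cost $O(t+t^2/s)\le k/2$
gates, so $R$ is admissible for $V_Q$ by Lemma~\ref{lem:circuit}. Finally, send
each position of $Q$ to its column index, adding the rows of repeated columns.
This gives a right inverse of $V$ and increases neither sparsity nor $\ell_1$
norms.
\end{proof}

Since $|\Delta-\Delta RV|_\infty\le(1+\max_j|RV_j|_1)|\Delta|_\infty$, this
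proves Theorem~\ref{thm:upper} for $p=\infty$. The lemma also gives a
columnwise guarantee like that of~\cite{CGK}, in any norm on $\R^n$. If no
$\Delta_j$ is zero, first scale the columns so that every $\Delta_j$ has norm
$1$. Then the error in each column is $O(k^{3/4}s^{-1/4}\log(2k/s))$ times the
norm of $\Delta_j$.

\section{Nearly optimal approximations for finite $p$}

\subsection{A change of density}

We use a variant of Lewis's lemma~\cite{Le}. Discard the columns in which both
$V$ and $\Delta$ vanish. Given a positive probability vector $\mu$, divide
column $j$ of $V$ and of $\Delta$ by $\mu_j^{1/p}$; this does not affect
sparsity. Regard the rows as functions on $[m]$, and write $\|\cdot\|_p$ for
the $L_p(\mu)$ norm. Let $W$ be the row space of $V$, and let $f^1,\dots,f^n$
be the rows of $\Delta$. We normalize so that $\sum_a\|f^a\|_p^p=1$.

\begin{lemma}\label{lem:density}
Let $1\le p<\infty$ and $b=\max(2,1+p/2)$. One can choose $\mu$ so that, for
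all $j$ and all $w\in W$,
\[
w(j)^2\le bk\|w\|_2^2\qquad\text{and}\qquad\sum_a|f^a(j)|^p\le b .
\]
\end{lemma}

\begin{proof}
Work with the original columns. Let $\delta_j$ be proportional to
$|\Delta_j|_p$, with $\sum_j\delta_j^p=k$. The function
$\log|\det M|-\frac1p\sum_j(|MV_j|_2^2+\delta_j^2)^{p/2}$ attains its maximum,
and after replacing $V$ by $MV$ it does so at $M=I$. Put
$\rho_j^2=|V_j|_2^2+\delta_j^2$. Stationarity gives
$\sum_j\rho_j^{p-2}V_jV_j^T=I$. Taking traces,
\[
\Gamma:=\sum_j\rho_j^p=k+\sum_j\rho_j^{p-2}\delta_j^2 .
\]
Each term of the last sum is at most $\delta_j^p$ if $p\le2$, and at most
$(1-2/p)\rho_j^p+(2/p)\delta_j^p$ if $p>2$. So $\Gamma\le bk$. Take
$\mu_j=\rho_j^p/\Gamma$. For $w(j)=\ip{x}{V_j}/\mu_j^{1/p}$ we have
$w(j)^2\le\Gamma^{2/p}|x|_2^2$ and $\|w\|_2^2=\Gamma^{2/p-1}|x|_2^2$. Finally
$\sum_a|f^a(j)|^p=\delta_j^p/(k\mu_j)\le b$.
\end{proof}

View a column $z$ of $Z$ as the functional $z(f)=\sum_jz_jf(j)$. Unit vectors
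are point evaluations. The function $\Pi f=fRV$ is the element of $W$ that
agrees with $f$ on all $k$ functionals, and we must bound
$\sum_a\|f^a-\Pi f^a\|_p^p$.

We choose the functionals one at a time. After $k-r$ choices, let $W_r$ be the
$r$-dimensional subspace of $W$ on which they vanish. Let $f_r$ be the element
of $f+W$ on which they vanish and which is orthogonal to $W_r$. Let
$\phi:[m]\to\R^r$ list an orthonormal basis of $W_r$. If the next functional
$z$ has $u=z(\phi)\ne0$, then
\begin{equation}\label{eq:pivot}
f_{r-1}=f_r-\frac{z(f_r)\ip{u}{\phi}}{|u|_2^2},\qquad
\|f_{r-1}\|_2^2=\|f_r\|_2^2+\frac{z(f_r)^2}{|u|_2^2}.
\end{equation}
We stop at $r=t$ and choose the last $t$ functionals together. Then
$f-\Pi f=f_t-w$, where $w\in W_t$ agrees with $f_t$ on those $t$ functionals.

\subsection{The case $1\le p\le2$}

Let $\ell=\lceil\frac1{12}\log_2(2k/s)\rceil$ and
$t=\lfloor c\sqrt{ks\ell}\rfloor$ with $c$ small. Then $k/t\lesssim\Lambda^2$.

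\emph{Reduction to a Euclidean problem.} Apply Fact~\ref{fact:cnw} to the
matrix with rows $\sqrt{\mu_j/2}\,(\phi(j),1)$, where $\phi$ is an orthonormal
basis of $W$. This gives a measure $\nu$ on $O(k)$ points, of total mass at
most $3/2$, whose $L_2$ norm satisfies $\|w\|_2^2\le2\|w\|_\nu^2$ on $W$. By
Lemma~\ref{lem:density},
\[
H:=\sum_a\|f^a\|_\nu^p\le\sum_j\nu_j^{p/2}\sum_a|f^a(j)|^p\lesssim k^{1-p/2}.
\]
We now work in $L_2(\nu)$. Rows with $\|f^a\|_\nu=0$ have $\Pi f^a=0$ and can
be set aside. For the others let $c_a=\|f^a\|_\nu^{p-2}$, and put
$E_r=\sum_ac_a\|f^a_r\|_\nu^2$. Then $E_k\le H$.

\emph{The first $k-t$ functionals.} We pivot as in~\cite{Os}. Since
$\int|\phi|_2^2\,d\nu=r$, some point $j$ with $\phi(j)\ne0$ has
$\sum_ac_af_r^a(j)^2/|\phi(j)|_2^2\le E_r/r$. Choose evaluation at $j$. Then
\eqref{eq:pivot} gives $E_{r-1}\le(1+1/r)E_r$, so $E_t\le Hk/t$.

\emph{The last $t$ functionals.} Apply Fact~\ref{fact:cnw} as above to $W_t$
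and $\nu$, with the entry $1$ replaced by
$(\sum_ac_af_t^a(j)^2/E_t)^{1/2}$ (or by $0$ if $E_t=0$). We get a map $P$,
made of $N=O(t)$ scaled point evaluations, with
\[
|Pw|_2^2\ge\tfrac12\|w\|_\nu^2\quad(w\in W_t),\qquad
\sum_ac_a|Pf_t^a|_2^2\le2E_t .
\]
Let $O\in\R^{N\times t}$ be an orthonormal basis of $PW_t$. Round the entries
of $K\sqrt t\,O$ to integers, independently and without bias. The rounding
error has expected spectral norm $O(\sqrt t)$~\cite{Ve}. So for a large
constant $K$ there is an integer matrix $Y$ with
$\|Y-K\sqrt t\,O\|\le K\sqrt t/2$. In particular $|Y|_1\lesssim t^2$.

We use the coordinates of $Y^TP$. If $w\in W_t$ and $Y^TPw=Y^TPf_t$, then
$|Pw|_2\le3|Pf_t|_2$. Hence $\sum_ac_a\|\Pi f^a\|_\nu^2\lesssim Hk/t$. By
H\"older's inequality,
\[
\sum_a\|\Pi f^a\|_p^p\lesssim\sum_a\|\Pi f^a\|_\nu^p
\lesssim(Hk/t)^{p/2}H^{1-p/2}\lesssim\big(k^{1/p-1/2}\Lambda\big)^p .
\]

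\emph{Counting gates.} We use Lupanov's method~\cite{Lu}. Split the $N$
evaluations into blocks of length $\ell$, the last possibly shorter. In each
block compute all integer combinations with coefficient $\ell_1$ norm at most
$\ell$. There are at most $8^\ell\lesssim(k/s)^{1/4}$ of these, at one gate
each. The columns of $Y$ are sums of $O(t+t^2/\ell)$ such pieces in total. So
the number of gates is $O(t8^\ell+t^2/(s\ell))$, which is at most $k/2$ when
$c$ is small. Lemma~\ref{lem:circuit} now proves Theorem~\ref{thm:upper} for
$p\le2$.

\subsection{The case $2<p<\infty$}\label{sec:large}

Here the Euclidean error still grows by $\sqrt{k/t}$. We choose the functionals
at random so that the added error is spread over the columns, and hence does
not pay the factor $k^{1/2-1/p}$.

Let $q=p/2$, $\theta=\min(1,q-1)/p$ and $\eta_r=r^{-\theta}+(r/k)^\theta$.
Since $\theta<1$ and $\theta(q-1)<1/2$,
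\begin{equation}\label{eq:sums}
\sum_{r\le k}\frac{\eta_r}{r}\lesssim1,\qquad
\sum_{r\le k}\eta_r^{1-q}\big(k^{-1}+r^{-q}\big)\lesssim1 .
\end{equation}
Lemma~\ref{lem:density} gives
\begin{equation}\label{eq:nik}
\|w\|_p^p\lesssim k^{q-1}\|w\|_2^p\qquad(w\in W).
\end{equation}

\paragraph{A random functional for $W_r$.}
Let $\kappa=|\phi|_2^2/r$, so that $\int\kappa\,d\mu=1$ and
$\kappa\lesssim k/r$. Put $h=(1+\kappa)/2$ and
$g=g_r=\lceil4(k/r)^{1-1/p}\rceil$. Sort the points by $\kappa/h\in[0,2]$. Cut
the probability measure $h\mu$ into $g$ consecutive pieces of mass $1/g$,
splitting atoms if needed. Draw independent points $j_1,\dots,j_g$, one from
each piece, and set
\[
\omega=\frac1g\sum_i\frac{\kappa(j_i)}{h(j_i)}.
\]
This variable has mean $1$. The ranges of $\kappa/h$ on the pieces have total
length at most $2$, so always $|\omega-1|\le2/g\le1/2$.

Take an orthonormal eigenbasis of the Gram matrix of the $g$ vectors
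$\phi(j_i)/\sqrt{gh(j_i)}$. Let $\zeta\in\R^g$ be the sum of its elements with
independent random signs, and define
\[
z(f)=\sum_i\frac{\zeta_if(j_i)}{\sqrt{gh(j_i)}}.
\]
Then $|u|_2^2$ is the trace of the Gram matrix, which is $r\omega$. Finally,
reweight the whole distribution by the density $\omega$. We write $\E_0$ and
$\E$ for expectations before and after this reweighting.

\begin{lemma}\label{lem:step}
For $r\ge2$ the functional $z$ has the following properties.
\begin{itemize}
\item[(a)] For all functions $f,f'$, we have
$\E[z(f)z(f')/|u|_2^2]=\frac1r\int ff'\,d\mu$.
\item[(b)] The function $\kappa'$ associated with $W_{r-1}$ satisfies
$\E\,\kappa'(j)^q\le(1+C\eta_r/r)\kappa(j)^q$.
\item[(c)] $\E\|f_{r-1}\|_2^p\le(1+q(1+\eta_r)/r)\|f_r\|_2^p
+C\eta_r^{1-q}r^{-q}\|f_r\|_p^p$.
\item[(d)] Suppose that $\|\kappa\|_q\le K$, $f\perp W_r$, and
$B\in\R^{r\times r}$ has $\|B\|\le1$. Let
$\xi=z(f)\ip{u}{B\phi}/|u|_2^2$. Then for every function $F$,
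\[
\E\|F\pm\xi\|_p^p\le\|F\|_p^p+\frac{C_K}{r}
\Big(\|F\|_p^{p-2}\big(\|f\|_2^2+\eta_r\|f\|_p^2\big)+\eta_r\|f\|_p^p\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Given the points, $\zeta$ has identity covariance. So
$\E_0[z(f)z(f')]=\int ff'\,d\mu$, which gives (a).

Write $[f]=\frac1g\sum_if(j_i)^2/h(j_i)$, and let $\beta\ge1$. Given the
points, Khintchine's inequality bounds the mean of $|z(f)|^{2\beta}$ by
$O([f]^\beta)$. Since $h\ge1/2$, Jensen's inequality gives
$\E_0[f]^\beta\lesssim\|f\|_{2\beta}^{2\beta}$.

Let $w_j=\ip{\phi}{B\phi(j)}\in W_r$, so that $z(w_j)=\ip{u}{B\phi(j)}$. The
sum $[w_j]$ has mean at most $r\kappa(j)$, and its terms are independent and
lie in $[0,2r^2\kappa(j)/g]$. By Rosenthal's inequality,
\begin{equation}\label{eq:ros}
\E_0[w_j]^\beta\lesssim\kappa(j)^\beta\big(r^\beta+r^{2\beta-1}g^{1-\beta}\big).
\end{equation}

(b) Take $B=I$ and assume $\kappa(j)>0$. We have
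$\kappa'(j)=\frac{r}{r-1}(1-\tau)\kappa(j)$, where
$\tau=z(w_j)^2/(|u|_2^2\,r\kappa(j))\in[0,1]$. By (a), $\E\tau=1/r$.
By~\eqref{eq:ros}, $\E\tau^2\lesssim r^{-2}+(rg)^{-1}\lesssim\eta_r/r$. Now use
$(1-\tau)^q\le1-q\tau+C\tau^2$ and $(\frac r{r-1})^q\le1+q/r+C/r^2$.

(c) For $x,d\ge0$ and $0<\eta\le2$,
\[
(x+d)^q\le x^q+q(x+d)^{q-1}d\le x^q+q(1+\eta)x^{q-1}d+C\eta^{1-q}d^q,
\]
as one sees by separating the cases $d\le c\eta x$ and $d>c\eta x$. Apply this
to~\eqref{eq:pivot} with $d=z(f_r)^2/|u|_2^2$. Here $\E d=\|f_r\|_2^2/r$ and
$\E d^q\lesssim r^{-q}\|f_r\|_p^p$.

(d) By (a), $\E\xi(j)=0$. Cauchy--Schwarz and Khintchine's inequality give
$\E|\xi(j)|^{2\beta}\lesssim r^{-2\beta}\E_0([f][w_j])^\beta$. Expand the
product of the two sums. Its off-diagonal part is four times the average, over
subsets $I\subseteq\{1,\dots,g\}$, of the part of $[f]$ indexed by $I$ times
the part of $[w_j]$ indexed by the complement. These two factors are
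independent. Applying Jensen's inequality to this part and to the diagonal
part,
\begin{equation}\label{eq:mom}
\E|\xi(j)|^{2\beta}\lesssim r^{-2\beta}\Big(\|f\|_{2\beta}^{2\beta}\,
\E_0[w_j]^\beta+g^{-\beta}\int|fw_j|^{2\beta}h^{1-2\beta}\,d\mu\Big).
\end{equation}

First take $\beta=1$. The kernel $w_j(i)^2/(rh(i))$ has integral at most $2$
over $j$, and at most $2\kappa(j)\lesssim k/r$ over $i$. By Schur's test its
norm on $L_q(\mu)$ is $O((k/r)^{1-2/p})$. Since
$(k/r)^{1-2/p}/g\le\eta_r$,
\[
\|\E\xi^2\|_q\lesssim\big(K\|f\|_2^2+\eta_r\|f\|_p^2\big)/r .
\]

Next take $\beta=q$ and integrate~\eqref{eq:mom} over $j$. For fixed $i$, the
function $j\mapsto w_j(i)$ lies in $W$ and has squared $L_2$ norm at most
$2rh(i)$. By~\eqref{eq:nik}, its $p$th power has integral
$O(k^{q-1}r^qh(i)^q)$. Together with~\eqref{eq:ros} and $K\ge1$, this gives
\[
\E\|\xi\|_p^p\lesssim\frac{\|f\|_p^p}{r}
\Big(K^q\big(r^{1-q}+g^{1-q}\big)+g^{-q}(k/r)^{q-1}\Big)
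\lesssim\frac{K^q\eta_r\|f\|_p^p}{r}.
\]
The claim follows from these two bounds, H\"older's inequality, and
$|x+d|^p\le|x|^p+p|x|^{p-2}xd+C(|x|^{p-2}d^2+|d|^p)$.
\end{proof}

We are now ready to finish the proof of Theorem~\ref{thm:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:upper} for $2<p<\infty$]
Let $\delta,c>0$ be small constants. Put $r_0=\lceil\delta k\rceil$ and
\[
t=\big\lfloor\min\big(c\sqrt{ks/\log k},\ k^{1/2+1/p}\big)\big\rfloor .
\]
For large $k$ we have $k^{1/3}\le t\le r_0$ and $\eta_t\log k\lesssim1$.

\emph{From $k$ to $r_0$.} Use the evaluations at the set $S$ of $k-r_0$ points
given by Fact~\ref{fact:ri}. The difference $f-f_{r_0}\in W$ is the least-norm
interpolant of $f$ on $S$ plus the projection of $f$ onto $W_{r_0}$. So
$\|f-f_{r_0}\|_2^2\lesssim\frac1k\sum_{j\in S}f(j)^2+\|f\|_2^2$. By Jensen's
inequality, Lemma~\ref{lem:density} and~\eqref{eq:nik},
\[
\sum_a\|f^a_{r_0}\|_2^p\lesssim1,\qquad
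\sum_a\|f^a_{r_0}\|_p^p\lesssim k^{q-1}.
\]

\emph{From $r_0$ to $t$.} At each step use the random functional for the
current $W_r$. Initially $\|\kappa\|_q\lesssim1$. By Lemma~\ref{lem:step}(b),
\eqref{eq:sums} and the maximal inequality for nonnegative supermartingales,
there is a constant $K$ such that $\|\kappa\|_q\le K$ at all steps with
probability at least $1/2$. Let $x_r$ and $y_r$ be the expectations of
$\sum_a\|f^a_r\|_2^p$ and $\sum_a\|f^a_r\|_p^p$, where both sums are counted as
zero once this bound on $\kappa$ has failed.

Apply part (c), and part (d) with $F=f=f_r^a$ and $B=I$. Summing over $a$ and
using H\"older's inequality,
\begin{align*}
x_{r-1}&\le\big(1+q(1+\eta_r)/r\big)x_r+C\eta_r^{1-q}r^{-q}y_r,\\
y_{r-1}&\le(1+C\eta_r/r)\,y_r+Cy_r^{1-1/q}x_r^{1/q}/r .
\end{align*}
By concavity, the second line implies
$y_{r-1}^{1/q}\le(1+C\eta_r/r)y_r^{1/q}+Cx_r^{1/q}/r$. Let $M_r$ be the maximum
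of $1$ and the numbers $x_i(i/k)^q$ for $r\le i\le r_0$. Summing the last
recursion and using~\eqref{eq:sums},
\[
y_r\lesssim M_r\big(k^{q-1}+(k/r)^q\big).
\]
Insert this into the first line. Since $(1-1/r)^q(1+q/r)\le1$,
\[
M_{r-1}\le M_r\big(1+q\eta_r/r+C\eta_r^{1-q}(k^{-1}+r^{-q})\big).
\]
So $M_t\lesssim1$ by~\eqref{eq:sums}. By Markov's inequality we can fix an
outcome in which $W_t$ has $\|\kappa\|_q\le K$ and
\[
x:=\sum_a\|f_t^a\|_2^p\lesssim(k/t)^q,\qquad
y:=\sum_a\|f_t^a\|_p^p\lesssim k^{q-1}+(k/t)^q .
\]

\emph{The last $t$ functionals.} We use a form of Gross's golfing
scheme~\cite{Gr}. Draw $N=\lceil6t\log k\rceil$ independent random functionals
$z_i$ for the fixed space $W_t$, and let $u_i=z_i(\phi)$. Put $B_0=I$ and
\[
B_i=\Big(I-\frac{u_iu_i^T}{|u_i|_2^2}\Big)B_{i-1},\qquad
L(f)=\sum_{i\le N}\frac{z_i(f)\,B_{i-1}^Tu_i}{|u_i|_2^2}\in\R^t .
\]
We choose the $t$ coordinates of $L$. The sum telescopes on $W_t$, where
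$L(\ip{v}{\phi})=(I-B_N)^Tv$. By Lemma~\ref{lem:step}(a),
$\E|B_N|_2^2=t(1-1/t)^N\le k^{-5}$.

The function $\ip{L(f_t^a)}{\phi}$ is a sum of $N$ increments of the form in
Lemma~\ref{lem:step}(d), with $B=B_{i-1}$. Let $F_i^a$ be its partial sums, and
let $Y=\max_i\E\sum_a\|F_i^a\|_p^p$. Summing (d) over $i$ and $a$, and using
$\eta_t\log k\lesssim1$,
\[
Y\lesssim Y^{1-1/q}\big(x^{1/q}\log k+y^{1/q}\big)+y .
\]
Hence $Y\lesssim x\log^qk+y$. Fix an outcome with $\|B_N\|\le1/k$ and
$\sum_a\|F_N^a\|_p^p\le2Y$.

The element of $W_t$ that agrees with $f_t^a$ on $L$ has coefficient vector
$(I-B_N^T)^{-1}L(f_t^a)$. It differs from $F_N^a$ by at most
$(2/k)\|F_N^a\|_2$ in $L_2$, and so by $O(\|F_N^a\|_p)$ in $L_p$,
by~\eqref{eq:nik}. Therefore
\[
\Big(\sum_a\|f^a-\Pi f^a\|_p^p\Big)^{1/p}
\lesssim k^{1/2-1/p}+\sqrt{\frac{k\log k}{t}}
\lesssim k^{1/2-1/p}+(k/s)^{1/4}\log^{3/4}k .
\]

\emph{Counting gates.} The middle phase costs
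$O(\sum_{r\le r_0}g_r)=O(\delta^{1/p}k)$ gates. The functionals $z_i$ cost
$O(Ng_t)=O(k(t/k)^{1/p}\log k)=o(k)$ gates. Given these, the coordinates of $L$
cost $t(1+3N/s)=o(k)+O(c^2k)$ gates. The constants in these counts do not
depend on $\delta$ or $c$. So the total is at most $k/2$ when $\delta$ and $c$
are small, and Lemma~\ref{lem:circuit} applies.
\end{proof}

\section{Conclusions}

We determined, up to logarithmic factors and for $3\le s\le k$, how far the
$(k+1)$-approximation of~\cite{CGK} can be improved by combining $s$ columns
per spanning vector. Our upper bounds start from an optimal factorization, and
the sparse bases they produce may be badly conditioned. It would be useful to
have efficient and numerically stable versions, and to treat $s=2$ for general
$p$. For $s=1$ and $p<2$ we do not determine the optimal exponent.
Theorem~\ref{thm:stable} shows that a rule with ratio $k^{1/p-\varepsilon}$
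would have to change $\Omega(k^{2\varepsilon}/\log k)$ of its columns, in
expectation, in response to some change of a single input column.

\end{document}
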